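# Testing Ignorability by Invariance across Treatment Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Shanmugam and Ahuja showed that one known parent of the treatment makes the back-door criterion testable for every set of features that omits this parent. We ask about the sets that contain it. These include the set of all observed features, whose validity is the ignorability assumption. Our test searches over sub-sampling schemes and checks whether those that preserve the outcome distribution of the controls are the same as those that preserve it for the treated. Under an observable rank condition, this is equivalent to the back-door criterion in almost every finite causal model. A single parent with enough values then classifies all subsets of the features. For ignorability we give a complete answer whenever the outcome takes enough values. Three matrix ranks either verify ignorability, refute it, or show that no sound procedure can do either. This requires no knowledge of the graph beyond the features being pre-treatment, and no bound on the hidden variables. The test decides cases in which the graph implies no conditional independence and no Verma constraint.

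## 1 Introduction

An observational study usually estimates a treatment effect by comparing treated and untreated units with the same features. The comparison is trustworthy when those features account for all confounding. Given the causal graph, this can be checked by the back-door criterion (Pearl, 2009). Without the graph, it is commonly assumed under the name *ignorability*.

Shah et al. (2022) found an intermediate position. They use one known parent $x_t$ of the treatment to sub-sample the data into synthetic environments. A set of features that omits $x_t$ is a back-door set exactly when the outcome, given that set and the treatment, is invariant across the environments.

Their test is silent about sets containing $x_t$, because conditioning on $x_t$ makes the invariance automatic. Yet these may be the only valid sets, and the set of all features is always among those containing $x_t$. We therefore ask: *can sub-sampling test a set that contains the known parent, and when exactly can the data decide ignorability?*

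### 1.1 Our Contributions

The idea is visible with three groups of units. Suppose that, among the controls, the outcome distribution of one group is a mixture of those of the other two. Without confounding, we expect the same mixing weights among the treated. With confounding, selection into treatment changes the hidden composition of each group, and the weights differ.

We turn this into a test, *cross-arm invariance*, and prove the following for almost every choice of the causal mechanisms.

1. Under a checkable rank condition, cross-arm invariance is equivalent to the back-door criterion for sets containing the known parent (Theorems 1 and 2, Corollary 1).
2. One parent finds all back-door sets, provided that it and the outcome take enough values (Corollary 2). The corresponding result of Shah et al. needs every parent of the treatment to be observed and known.
3. For an outcome with enough values, three ranks verify or refute ignorability (Theorem 3). In the one remaining case, every sound procedure must abstain (Theorem 4).

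### 1.2 Outline

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 turns them into an algorithm. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Related Work

### 2.1 Finding valid adjustments from conditional independence

Perković et al. (2018) characterize adjustment sets given a Markov equivalence class. Entner et al. (2013) certify a set using an anchor variable outside it, and prove their rules complete relative to an independence oracle. Shah et al. (2022) obtain an equivalence when the anchor is a known parent. Related tests based on instruments are due to de Luna and Johansson (2014) and Huber and Kueck (2022). Our completeness theorem is relative to the whole observed distribution, and we decide cases that no independence oracle can.

### 2.2 Constraints beyond conditional independence

When hidden variables are unrestricted, the only further equality constraints are the Verma, or nested Markov, constraints (Evans, 2018). Bhattacharya and Nabi (2022) use one to verify the front-door conditions.

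Hidden variables with few values also create rank constraints (Henry et al., 2014; Zjawin et al., 2021). Mazaheri et al. (2026) use ranks for causal discovery under a single global confounder of known size. Reading mixture weights from a probability matrix, as in our Lemma 1, is standard in this literature. Our test uses both kinds of constraint without knowing which is present.

### 2.3 Comparing treatment arms and environments

Frandsen and Lefgren (2018) compare treatment states to test rank similarity. Han and Xu (2023) obtain bounds by assuming that relations between outcome distributions carry over from one state to the other. Karlsson and Krijthe (2025) falsify unconfoundedness by detecting dependence between mechanisms across environments. Breunig (2026) derives unconfoundedness from an assumed information restriction and variation in the propensity score. To our knowledge, the equivalence below and the characterization of when ignorability is decidable are new.

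## 3 Problem Formulation

**Notations.** We write $\#\mathbf v$ for the number of joint values of a set of variables $\mathbf v$, with $\#\emptyset=1$. The column space of a matrix $M$ is $\operatorname{col}M$, and $[M\ M']$ places two matrices side by side. The all-ones vector is $\mathbf 1$.

### 3.1 Semi-Markovian Model

A *structure* $\mathcal G$ is a DAG on observed features $\mathbf x$, hidden features $\mathbf u$, a binary treatment $t$ and an outcome $y$, together with a finite set of at least two values for each variable. Hidden features have no parents and at most two children. The analyst knows neither the DAG nor the number and sizes of the hidden features.

The parameter $\theta$ lists the conditional probability table of every variable given its parents, with all entries positive. It ranges over a convex open set $\Theta$. "Almost every" (a.e.) refers to Lebesgue measure on $\Theta$, as in the usual justification of faithfulness (Meek, 1995).

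Throughout, we keep the pre-treatment assumption of Shah et al.

**Assumption 1.** The only child of $t$ is $y$, and $y$ has no children.

We write $\mathbf a$ for the parents of $y$ other than $t$, whether observed or hidden.

### 3.2 Back-door Criterion

A set $\mathbf z\subseteq\mathbf x$ is a *back-door set* if it blocks every path from $t$ to $y$ that begins with an arrow into $t$. In that case

$$\mathbb P(y\mid do(t))=\sum_z\mathbb P(z)\,\mathbb P(y\mid z,t).$$

We call $\mathcal G$ *ignorable* if $\mathbf x$ is a back-door set. For a.e. $\theta$, this is equivalent to $\mathbb P(y\mid x,t)=\mathbb P(y\mid x,do(t))$; see Remark 2.

## 4 Main Results

Fix $\mathbf z\subseteq\mathbf x$. We call a value $z$ of $\mathbf z$ a *stratum*, and $p(z)=\mathbb P(t=1\mid z)$ its propensity. For a nonempty set $S$ of strata and an arm $\tau\in\{0,1\}$, define the observable matrices

$$A_\tau(z,y)=\mathbb P(y\mid z,t=\tau)\quad(z\in S),\qquad D=\operatorname{diag}\big(p(z):z\in S\big).$$

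**Sub-sampling.** Let $\lambda$ be a function on strata that vanishes outside $S$ and sums to zero. For small $\epsilon>0$, draw a binary environment variable $e$ with

$$\mathbb P(e=1\mid z,t)=\tfrac12+\epsilon\,\frac{\lambda(z)}{\mathbb P(z\mid t)}.$$

In both arms, the environment $e=1$ shifts the distribution of $\mathbf z$ by $2\epsilon\lambda$. It shifts the outcome distribution of arm $\tau$ by $2\epsilon\lambda^\top A_\tau$. Hence $e$ is independent of $y$ in arm $\tau$ exactly when $\lambda^\top A_\tau=0$.

**Invariance testing.** We ask whether the two arms admit the same shifts $\lambda$. Since $A_\tau\mathbf 1=\mathbf 1$, every left null vector of $A_\tau$ sums to zero. So the question is whether the two matrices have the same column space.

**Definition 1.** The set $S$ is

- *cross-arm invariant* if $\operatorname{col}A_0=\operatorname{col}A_1$;
- *resolved* if $A_0$ and $A_1$ both have rank less than $\#y$;
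- *redundant* if some row $z$ of $A_1$ is a linear combination of rows $z'\in S$ with $p(z')\ne p(z)$.

All three properties are observable. Being resolved ensures that linear relations among rows are not merely due to the outcome having few values. Redundancy ensures that there is a relation to test.

**Sufficient condition.** One suitable set of strata certifies the whole adjustment set. The proofs of this and the next two results are in Appendix B.

**Theorem 1.** *For a.e. $\theta$, if some set of strata of $\mathbf z$ is resolved, redundant and cross-arm invariant, then $\mathbf z$ is a back-door set.*

**Necessary condition.** The other direction does not need redundancy.

**Theorem 2.** *For a.e. $\theta$, if $\mathbf z$ is a back-door set, then every resolved set of strata of $\mathbf z$ is cross-arm invariant.*

**Equivalence.** Let $x_t\in\mathbf z$ be a parent of $t$. A *line* is the set of strata obtained by varying $x_t$ while the rest of $\mathbf z$ is held fixed.

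**Corollary 1.** *For a.e. $\theta$, if a line satisfies $\operatorname{rank}A_1<\min(\#x_t,\#y)$, then*

$$\mathbf z\text{ is a back-door set}\iff\operatorname{rank}[A_0\ A_1]=\operatorname{rank}A_1.$$

*Every line satisfies the hypothesis if $x_t\notin\mathbf a$ and $\#(\mathbf a\setminus\mathbf z)<\min(\#x_t,\#y)$.*

**Remark 1.** The independence $x_t\perp y\mid\mathbf z\setminus\{x_t\},t$, which underlies the test of Shah et al., says that $A_0$ and $A_1$ have rank one on every line. It is the rank-one case of cross-arm invariance.

**Testing ignorability.** Now take $\mathbf z=\mathbf x$, and let $S$ contain all strata. No parent needs to be known. Put

$$r=\operatorname{rank}A_1,\qquad r_{01}=\operatorname{rank}[A_0\ A_1],\qquad r_D=\operatorname{rank}[A_1\ DA_1].$$

Each rank is constant outside a null set of parameters, so we also regard it as a property of $\mathcal G$.

**Assumption 2.** $r<\#y$.

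This assumption is observable. It holds whenever $\#y>\min(\#\mathbf x,\#\mathbf a)$, for example when a continuous outcome is cut into enough bins.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for a.e. $\theta$.*

*(a) If $r_{01}>r$, then $\mathcal G$ is not ignorable.*

*(b) If $r_{01}=r<r_D$, then $\mathcal G$ is ignorable.*

**Completeness.** Only the case $r_{01}=r=r_D$ remains. A *rule* is a Borel map from distributions of $(\mathbf x,t,y)$ to the answers "ignorable", "not ignorable" and "abstain". It is *sound* if, on every structure satisfying Assumptions 1 and 2, it errs only on a null set of parameters. A set of distributions is *negligible* for a structure if the parameters producing it form a null set.

**Theorem 4.** *Let $\mathcal G$ satisfy Assumptions 1 and 2, with $r_{01}=r=r_D$. There is a structure $\mathcal G'$ satisfying both assumptions such that*

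1. *$\mathcal G$ and $\mathcal G'$ have the same observed variables, the same edges into observed features, and the same observed parents of $t$;*
2. *exactly one of them is ignorable;*
3. *every Borel set of distributions that is negligible for $\mathcal G'$ is negligible for $\mathcal G$.*

*Consequently, every sound rule abstains on $\mathcal G$ for a.e. $\theta$.*

Thus, up to null sets, the three ranks answer whenever any sound rule does. By item 1, an expert who lists all observed parents of the treatment does not help in the remaining case. Appendices C and D prove Theorems 3 and 4.

**An illustrative example.** Take one observed feature $x$ with three values, binary hidden features, and $\#y=4$. Each structure below also contains $t\to y$.

| Structure | $r$ | $r_{01}$ | $r_D$ | Answer |
|---|---|---|---|---|
| $x\to t,\quad x\leftarrow u\to y$ | 2 | 2 | 3 | ignorable |
| $x\to t,\quad t\leftarrow u\to y$ | 2 | 3 | 3 | not ignorable |
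| $t\leftarrow u_1\to x\leftarrow u_2\to y$ | 2 | 3 | 3 | not ignorable |
| $x\to t,\quad x\to y$ | 3 | 3 | 3 | abstain |

In the first structure, suppose $\mathbb P(u=1\mid x)$ takes the values $\frac14,\frac12,\frac34$. Then the middle row of $A_\tau$ is the average of the outer rows in both arms.

In the second, let $u$ be a fair coin. Let the treatment probabilities be $0.2,0.2,0.2$ when $u=0$, and $0.2,0.3,0.6$ when $u=1$. Then $\mathbb P(u=1\mid x,t)$ takes the values $\frac12,\frac35,\frac34$ among the treated and $\frac12,\frac7{15},\frac13$ among the controls. The middle row mixes the outer rows with weights $(\frac35,\frac25)$ in one arm and $(\frac45,\frac15)$ in the other.

The third structure is M-bias, which Shah et al. note lies outside their method. Our test detects that $x$ is not a valid adjustment.

None of the four graphs implies a conditional independence or a Verma constraint among the observed variables. Methods based only on those constraints cannot distinguish them.

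**Comparison with Entner et al. (2013) and Shah et al. (2022).** The improvement persists when hidden features have many values. Consider

$$x_1\to x_2\to t\to y,\qquad x_1\to t,\qquad x_2\leftarrow u\to y,$$

with $x_1,x_2$ binary, $\#y\ge4$ and $\#u$ arbitrary. The only back-door set is $\{x_1,x_2\}$. It leaves no variable to act as an anchor, so neither earlier test can certify it.

However, $\sum_{x_2}\mathbb P(x_2\mid x_1)\mathbb P(y\mid x_1,x_2,t)$ does not depend on $x_1$. This is the classical Verma constraint, and it gives $\operatorname{rank}A_\tau\le3$. The four propensities are distinct for a.e. $\theta$, so the set of all strata is resolved and redundant. It is cross-arm invariant by Theorem 2. Theorem 1 then certifies $\{x_1,x_2\}$, without being told the form of the constraint.

## 5 Algorithms

### 5.1 Finding All Back-doors

**Algorithm 1.** The input is the observed distribution and one parent $x_t$ of $t$. For each $\mathbf z\subseteq\mathbf x$:

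1. If $x_t\notin\mathbf z$, accept $\mathbf z$ if $x_t\perp y\mid\mathbf z,t$, and reject it otherwise.
2. If $x_t\in\mathbf z$, choose any line.
   - If $\operatorname{rank}A_1\ge\min(\#x_t,\#y)$, abstain.
   - Otherwise, accept if $\operatorname{rank}[A_0\ A_1]=\operatorname{rank}A_1$, and reject if not.

Step 1 is the test of Shah et al. with $e=x_t$.

**Corollary 2.** *For a.e. $\theta$, every decision of Algorithm 1 is correct. If $\#\mathbf a<\min(\#x_t,\#y)$, it never abstains, and so it accepts exactly the back-door sets.*

The treatment may have any number of other parents, observed or hidden.

### 5.2 Finite Samples

Every decision above compares ranks. From $n$ independent samples, form the empirical matrices and estimate each rank by counting the singular values above $n^{-1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the entries have error $O(\sqrt{\log n/n})$ almost surely. By Weyl's inequality, so do the singular values. Hence, almost surely, all estimated ranks are correct for all large $n$.

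## 6 Conclusion and Discussion

Comparing sub-sampling schemes across the two arms extends invariance testing to sets that contain the known parent. For the set of all features and an outcome with enough values, it determines exactly when ignorability can be decided.

**Genericity.** Like results based on faithfulness, ours exclude a null set of parameters. The guarantee of Section 5.2 is pointwise, and many samples may be needed near that set (compare Robins et al., 2003). We have not studied empirical performance.

**Coarse outcomes.** Theorems 1 and 2 allow any finite outcome, but a binary outcome resolves only sets of rank one. We do not characterize decidability when Assumption 2 fails.

**Proper subsets.** Theorem 4 concerns the set of all observed features. When Algorithm 1 abstains on a subset, we do not claim that every rule must.

# Appendix

**Organization.** Appendix A proves three lemmas, of which Lemma 3 is the main step. Appendix B proves Theorems 1 and 2 and the corollaries. Appendices C and D prove Theorems 3 and 4.

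## A Additional Notations and Lemmas

Let $\mathbf b$ be the parents of $t$. Write $k(b)=\mathbb P(t=1\mid b)$ and $H_\tau(a,y)=\mathbb P(y\mid a,t=\tau)$. Split the parameter as $\theta=(\xi,H_0,H_1)$, so that $\xi$ consists of $k$ and the tables of the features.

For $z\in S$ and a value $a$ of $\mathbf a$, define

$$B_\tau(z,a)=\mathbb P(a\mid z,t=\tau),\qquad U(z,a)=\mathbb P(a\mid z),$$

$$V(z,a)=\mathbb P(a,t=1\mid z)-p(z)\,\mathbb P(a\mid z).$$

These matrices depend only on $\xi$. The local Markov property at $y$ and Bayes' rule give

$$A_\tau=B_\tau H_\tau,\qquad B_1=U+D^{-1}V,\qquad B_0=U+(D-I)^{-1}V.\tag{1}$$

All entries are rational functions of $\theta$. Such a function is either identically zero or nonzero almost everywhere. Applying this to minors shows that every rank we consider is constant almost everywhere. Exchanging the labels of $t$ preserves Lebesgue measure and exchanges $A_0$ with $A_1$. Therefore

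$$\operatorname{rank}A_0=\operatorname{rank}A_1\quad\text{for a.e. }\theta.\tag{2}$$

There are finitely many pairs $(\mathbf z,S)$, so we may discard a null set for each.

For a subspace $L\subseteq\mathbb R^S$ containing $\mathbf 1$, let $E(L)$ be the affine space of $|S|\times\#y$ matrices whose columns lie in $L$ and whose rows sum to one.

**Lemma 1.** *The map $H\mapsto B_\tau H$ sends $\{H:H\mathbf 1=\mathbf 1\}$ onto $E(\operatorname{col}B_\tau)$. For a.e. $\theta$, if $S$ is resolved, then $\operatorname{col}A_\tau=\operatorname{col}B_\tau$ for both $\tau$.*

*Proof.* All columns of $H$ but the last can be chosen freely. Since $B_\tau\mathbf 1=\mathbf 1$, the last column of $B_\tau H$ makes its rows sum to one. This proves the first claim.

Fix $\xi$ and let $j=\min(\operatorname{rank}B_\tau,\#y)$. Choose linearly independent vectors $\mathbf 1,v_1,\dots,v_{j-1}$ in $\operatorname{col}B_\tau$. The matrix with columns $v_1,\dots,v_{j-1},0,\dots,0,\mathbf 1-\sum_iv_i$ lies in $E(\operatorname{col}B_\tau)$ and has rank $j$. So some $j\times j$ minor of $B_\tau H_\tau$ is a nonzero polynomial in $H_\tau$, and $\operatorname{rank}A_\tau=j$ for a.e. $H_\tau$.

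If this rank is below $\#y$, it equals $\operatorname{rank}B_\tau$. The inclusion $\operatorname{col}A_\tau\subseteq\operatorname{col}B_\tau$ is then an equality. ∎

We use the following theorem of Meek (1995). For a DAG whose variables each have finitely many, and at least two, values, almost every parameter gives a distribution whose conditional independences are exactly the d-separations.

**Lemma 2.**

*(i) If $\mathbf z$ is a back-door set, then $V=0$ for every $\theta$.*

*(ii) If it is not, then every row of $V$ is nonzero for a.e. $\theta$.*

*(iii) If strata $z,z'$ differ at a parent of $t$, then $p(z)\ne p(z')$ for a.e. $\theta$.*

*Proof.* We first show that $\mathbf z$ is a back-door set exactly when it d-separates $t$ from $\mathbf a\setminus\mathbf z$. An open back-door path ends with an edge $v\to y$, where $v\in\mathbf a\setminus\mathbf z$. Deleting this edge leaves an open path from $t$ to $v$.

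Conversely, an open path from $t$ to such a $v$ avoids $y$, which would be an unconditioned collider with no children. By Assumption 1, the path therefore begins with an arrow into $t$. Appending $v\to y$ gives an open back-door path.

Part (i) follows. For (ii), Meek's theorem gives a parameter at which $t$ and $\mathbf a$ are dependent in some stratum. Permuting the values of the variables in $\mathbf z$ maps $\Theta$ to itself and can move this stratum to any other. So no row of $V$ vanishes identically.

For (iii), let $k$ be an injective function of that parent alone. Then $p(z)\ne p(z')$, so the difference is not identically zero. ∎

**Remark 2.** The matrix of $\mathbb P(y\mid z,do(t=\tau))$ is $UH_\tau$. By (1), it equals $A_\tau$ when $V=0$. When $V\ne0$, the difference $A_1-UH_1=D^{-1}VH_1$ is nonzero for a.e. $H_1$. This justifies the terminology of Section 3.2.

For each value $q$ of the propensity on $S$, let $I_q$ be the diagonal $0$–$1$ matrix that selects the rows with $p(z)=q$.

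**Lemma 3.** *For a.e. $\theta$, if $\operatorname{col}B_0=\operatorname{col}B_1$, then this space equals*

$$K=\operatorname{col}U+\sum_q\operatorname{col}(I_qV).$$

*Proof.* Fix $\theta$, and define a rational matrix function of a real variable $s$:

$$B(s)=U+(D+sI)^{-1}V=U+\sum_q\frac{I_qV}{q+s}.$$

Clearly $\operatorname{col}B(s)\subseteq K$ wherever $B(s)$ is defined.

Add a constant $c$ to every entry of $k$, staying inside $\Theta$. The distribution of the features does not change, and $D$ becomes $D+cI$. The matrices $U,V$ and the partition of $S$ by propensity are unchanged, and hence so is $K$. By (1), the two arms now have the matrices $B(c)$ and $B(c-1)$.

We claim that only finitely many $c$ satisfy

$$\operatorname{col}B(c)=\operatorname{col}B(c-1)\ne K.\tag{3}$$

We may suppose that the equality in (3) holds for infinitely many $c$. Let $j$ be the largest rank of $B(s)$. It is attained for all but finitely many $s$.

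Every $(j+1)\times(j+1)$ minor of $[B(s)\ B(s-1)]$ is a rational function with infinitely many zeros, so it vanishes identically. For all large $s$, both blocks have rank $j$, and thus the same column space. It follows that $\operatorname{col}B(n)$ is one fixed space $L$, of dimension $j$, for all large integers $n$.

Let $\lambda$ be orthogonal to $L$. Then

$$\lambda^\top U+\sum_q\frac{\lambda^\top I_qV}{q+s}$$

vanishes at infinitely many $s$, and so vanishes identically. The functions $1$ and $(q+s)^{-1}$, for distinct $q$, are linearly independent. Hence $\lambda^\top U=0$, and $\lambda^\top I_qV=0$ for every $q$.

This gives $K\subseteq L$, so $\dim K\le j$. Thus $\operatorname{col}B(c)=K$ whenever $B(c)$ has rank $j$, which proves the claim.

By polynomial interpolation, $K=\operatorname{col}[U\ V\ DV\ \cdots\ D^{|S|-1}V]$. The set of parameters violating the lemma is therefore defined by rank conditions, and is Borel. By the claim, it meets every straight line in the direction of our shift in a finite set. It is null by Fubini's theorem. ∎

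## B Proofs of Theorems 1 and 2 and the Corollaries

**Proof of Theorem 1.** Let $S$ have the three properties. By Lemma 1, $\operatorname{col}B_0=\operatorname{col}B_1=\operatorname{col}A_1$. By Lemma 3, this space contains the columns of every $I_qV$.

Redundancy gives a stratum $z$ and a vector $\lambda$ such that $\lambda^\top A_1=0$, $\lambda(z)=1$, and $\lambda$ vanishes on all other strata with propensity $p(z)$. Hence

$$0=\lambda^\top I_{p(z)}V=V(z,\cdot).$$

By Lemma 2(ii), $\mathbf z$ is a back-door set. ∎

**Proof of Theorem 2.** Lemma 2(i) and (1) give $B_0=B_1=U$. Now apply Lemma 1. ∎

**Proof of Corollary 1.** By (2), the line is resolved, and the displayed rank equality is equivalent to cross-arm invariance. The $\#x_t$ rows of $A_1$ are linearly dependent, and their propensities are distinct by Lemma 2(iii). So the line is redundant, and Theorems 1 and 2 give the equivalence.

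If $x_t\notin\mathbf a$, the variables in $\mathbf a\cap\mathbf z$ are constant on a line. Then $B_1$ has at most $\#(\mathbf a\setminus\mathbf z)$ nonzero columns, which bounds the rank of $A_1=B_1H_1$. ∎

**Proof of Corollary 2.** We use Corollary 1 of Shah et al. (2022) in the following form. Under Assumption 1, let $x_t\notin\mathbf z$ be an observed parent of $t$, and add a childless node $e$ whose only parent is $x_t$. Then $\mathbf z$ is a back-door set if and only if $\mathbf z\cup\{t\}$ d-separates $e$ from $y$.

Every path from $e$ passes through $x_t$ as an unconditioned non-collider, so we may replace $e$ by $x_t$ in this statement. Meek's theorem then shows that Step 1 is correct for a.e. $\theta$. Step 2 is correct by our Corollary 1.

Finally, $\#\mathbf a<\#x_t$ forces $x_t\notin\mathbf a$. So under the stated inequality, the last sentence of Corollary 1 rules out abstention. ∎

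## C Proof of Theorem 3

From now on $\mathbf z=\mathbf x$, and $S$ contains all strata. We identify vectors in $\mathbb R^S$ with functions of $x$.

Call two hidden features *adjacent* if they share a child in $\mathbf x$, and call the connected components *blocks*. The table of each feature involves hidden variables from at most one block. So the blocks are independent given $\mathbf x$. The conditional distribution of a block depends only on its children in $\mathbf x$ and their observed parents.

Let $\mathbf c$ be the union of the blocks that contain a parent of $t$. Let $\mathbf m\subseteq\mathbf x$ consist of the observed parents of $t$, the children of $\mathbf c$ in $\mathbf x$, and the observed parents of those children. Put $\mathbf a_1=\mathbf a\cap\mathbf c$ and $\mathbf a_2=\mathbf a\setminus\mathbf c$. Then $\mathbb P(b\mid x)$ depends only on $x_{\mathbf m}$, and

$$\mathbb P(a_1,a_2,t\mid x)=\mathbb P(a_1,t\mid x_{\mathbf m})\,\mathbb P(a_2\mid x).\tag{4}$$

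Let $F$ be the space of all functions of $x_{\mathbf m}$. Let $W$ be the span of the functions $x\mapsto\mathbb P(a_2\mid x)$. For a space $L$ of functions, let $F\cdot L$ be the span of the pointwise products of members of $F$ and $L$. By (4),

$$\operatorname{col}B_\tau\subseteq F\cdot W.\tag{5}$$

**Lemma 4.** *For a.e. $\theta$, we have $p(x)=p(x')$ if and only if $x_{\mathbf m}=x'_{\mathbf m}$. Consequently, $F$ is the space of polynomials in $p$, and a subspace $L$ satisfies $DL\subseteq L$ if and only if $F\cdot L=L$.*

*Proof.* By (4), $p$ depends only on $x_{\mathbf m}$. Given $x,x'$ that differ on $\mathbf m$, it suffices to find one parameter with $p(x)\ne p(x')$. Lemma 2(iii) handles a difference at a parent of $t$, so suppose there is none.

Call a hidden feature *marked* if it has a child $v\in\mathbf x$ such that $x,x'$ differ at $v$ or at an observed parent of $v$. Some member of $\mathbf c$ is marked. Take a shortest chain $u_0,\dots,u_\ell$ of adjacent hidden features from a marked one to a parent of $t$. Let $v_0$ be a child that marks $u_0$. For $i\ge1$, let $v_i\in\mathbf x$ be a common child of $u_{i-1}$ and $u_i$.

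By minimality, $u_1,\dots,u_\ell$ are unmarked. So $x,x'$ agree at $v_1,\dots,v_\ell$, and none of these equals $v_0$. They are also distinct from one another, since a repetition would shorten the chain.

Make all hidden features uniform. Let $\sigma_i$ be a function of $u_i$ with mean zero and variance one. For small $\epsilon>0$, choose the other tables as follows.

- Every observed feature other than $v_0,\dots,v_\ell$ is uniform and ignores its parents.
- For $i\ge1$, the feature $v_i$ takes the value $x_{v_i}$ with probability $(1+\epsilon\sigma_{i-1}\sigma_i)/\#v_i$.
- The table of $v_0$ has the entry $(1+\epsilon\sigma_0)/\#v_0$ at $x$, and $(1-\epsilon\sigma_0)/\#v_0$ at $x'$. These entries are compatible, because they refer either to different parent values or to different values of $v_0$.
- The treatment has $k=\frac12+\epsilon\sigma_\ell$.

In each table, spread the remaining mass evenly. Relative to the uniform distribution, the conditional density of $(u_0,\dots,u_\ell)$ is

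$$(1\pm\epsilon\sigma_0)\prod_{i=1}^{\ell}(1+\epsilon\sigma_{i-1}\sigma_i),$$

with $+$ given $x$ and $-$ given $x'$. Averaging over $u_\ell,u_{\ell-1},\dots,u_0$ in turn shows that this density has total mass one and gives $\sigma_\ell$ the mean $\pm\epsilon^{\ell+1}$. Hence $p(x)-p(x')=2\epsilon^{\ell+2}\ne0$.

The second sentence of the lemma follows by polynomial interpolation. ∎

**Lemma 5.** *Suppose $\mathcal G$ is not ignorable. For a.e. $\theta$, if $\operatorname{col}B_0=\operatorname{col}B_1=L$, then $L=F\cdot W$.*

*Proof.* By (4), we have $V(x,(a_1,a_2))=\gamma_{a_1}(x_{\mathbf m})\,\mathbb P(a_2\mid x)$, where

$$\gamma_{a_1}(m)=\mathbb P(a_1,t=1\mid m)-\mathbb P(a_1\mid m)\,\mathbb P(t=1\mid m).$$

By Lemma 2(ii), for each value $m$ there is an $a_1$ with $\gamma_{a_1}(m)\ne0$. By Lemmas 3 and 4, $L$ contains the function

$$x\mapsto\mathbb 1\{x_{\mathbf m}=m\}\,\gamma_{a_1}(m)\,\mathbb P(a_2\mid x)$$

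for every $a_2$. As $m$ and $a_2$ vary, these functions span $F\cdot W$. The reverse inclusion is (5). ∎

**Proof of Theorem 3.** By Assumption 2 and (2), $S$ is resolved, and it is cross-arm invariant exactly when $r_{01}=r$. Part (a) follows from Theorem 2.

For (b), suppose that $r_{01}=r$ and that $\mathcal G$ is not ignorable. Lemmas 1 and 5 give $\operatorname{col}A_1=F\cdot W$. This space is closed under multiplication by $p\in F$, so $r_D=r$. ∎

**The ranks in the illustrative example.** In all four structures $\mathbf m=\{x\}$, so $\dim F=3$. In the last, $B_\tau$ is the identity, and all three ranks equal three. In the first three, $\mathbf a$ is a binary variable that depends on $x$ given $t$, so $r=2$. A two-dimensional space containing $\mathbf 1$ is not closed under multiplication by $F$, so $r_D=3$ by Lemma 4. Theorem 3 then determines $r_{01}$.

## D Proof of Theorem 4

By Lemmas 1 and 4 and (2), the hypothesis implies that, for a.e. $\xi$,

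$$\operatorname{col}B_0=\operatorname{col}B_1=L,\qquad F\cdot L=L,\qquad\dim L=r.\tag{6}$$

Primes refer to a second structure $\mathcal G'$ on the same observed variables. We say that $\xi'$ *covers* $\xi$ if the following hold.

- They give the same distribution of $(\mathbf x,t)$.
- $\operatorname{col}B'_\tau=\operatorname{col}B_\tau$ for both $\tau$.
- For every positive table $H_\tau$, there is a positive table $H'_\tau$ with $B'_\tau H'_\tau=B_\tau H_\tau$.

**Lemma 6.** *Let $\xi'$ cover $\xi$, and let $T$ be a Borel set of observed distributions. If the pairs $(H'_0,H'_1)$ that produce a member of $T$ at $\xi'$ form a null set, then so do the pairs $(H_0,H_1)$ that produce a member of $T$ at $\xi$.*

*Proof.* Let $\phi$ be an affine surjection, $\Omega$ an open subset of its domain, and $Q$ a Borel subset of its range. Then $\Omega\cap\phi^{-1}(Q)$ is null if and only if $Q\cap\phi(\Omega)$ is null. This follows from Fubini's theorem, since $\Omega$ meets each fibre over $\phi(\Omega)$ in a nonempty relatively open set.

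With the distribution of $(\mathbf x,t)$ fixed, an observed distribution corresponds to a pair $(A_0,A_1)$. By Lemma 1, the maps from outcome tables to such pairs are, for both structures, affine surjections onto the same space $E(\operatorname{col}B_0)\times E(\operatorname{col}B_1)$. The image of the positive tables of $\mathcal G$ lies inside the image of those of $\mathcal G'$. Apply the preceding fact first to $\mathcal G'$ and then to $\mathcal G$. ∎

We now construct $\mathcal G'$.

**Case 1: $\mathcal G$ is not ignorable.** Delete the edges from $\mathbf a_1$ to $y$, and make every member of $\mathbf m$ a parent of $y$. Then $\mathbf a'=\mathbf m\cup\mathbf a_2$. Only the outcome tables change, so we may take $\xi'=\xi$.

By (4), $V'=0$ for every $\xi$. So $\mathcal G'$ is ignorable by Lemma 2(ii).

The columns of $B'_\tau$ are the functions $\mathbb 1\{x_{\mathbf m}=m\}\,\mathbb P(a_2\mid x)$, for compatible values $m$ and $a_2$. They span $F\cdot W$, which equals $L$ for a.e. $\xi$ by Lemma 5. Moreover, by (4), the positive table

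$$H'_\tau\big((m,a_2),y\big)=\sum_{a_1}\mathbb P(a_1\mid m,t=\tau)\,H_\tau\big((a_1,a_2),y\big)$$

satisfies $B'_\tau H'_\tau=B_\tau H_\tau$. Thus $\xi'$ covers $\xi$ for a.e. $\xi$.

Let $T$ be negligible for $\mathcal G'$. By Fubini's theorem, the hypothesis of Lemma 6 holds for a.e. $\xi$. The lemma and Fubini's theorem then show that $T$ is negligible for $\mathcal G$.

**Case 2: $\mathcal G$ is ignorable.** Add a binary hidden feature $u^*$ with children $t$ and $y$. The resulting structure $\mathcal G'$ is not ignorable.

Write $\rho=\mathbb P'(u^*=1)$, and parametrize the new treatment table by

$$k'(b,1)=k(b)+(1-\rho)\delta(b),\qquad k'(b,0)=k(b)-\rho\,\delta(b).$$

This is a smooth invertible change of coordinates $\xi'\leftrightarrow(\xi,\rho,\delta)$. For each $\xi$, the admissible pairs $(\rho,\delta)$ form a nonempty open set. Averaging $k'$ over $u^*$ returns $k$, so $\xi'$ and $\xi$ give the same distribution of $(\mathbf x,t)$.

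In $\mathcal G$, Lemma 2(i) says that

$$V(x,a)=\sum_bk(b)\big[\mathbb P(a,b\mid x)-\mathbb P(a\mid x)\mathbb P(b\mid x)\big]$$

vanishes for every $k$. Hence $\mathbf a$ and $\mathbf b$ are independent given $\mathbf x$, and $B_\tau=U$. Since $u^*$ is independent of the other features,

$$B'_\tau\big(x,(a,u^*)\big)=U(x,a)\,\mathbb P'(u^*\mid x,t=\tau).$$

The last factor belongs to $F$, because $\mathbb P(b\mid x)$ does. So (6) gives $\operatorname{col}B'_\tau\subseteq F\cdot L=L$. Summing columns over $u^*$ recovers $U$, which gives the reverse inclusion. A table $H'_\tau$ that ignores $u^*$ reproduces $B_\tau H_\tau$. Thus, for a.e. $\xi$, every admissible $(\xi,\rho,\delta)$ covers $\xi$.

Let $T$ be negligible for $\mathcal G'$. By Fubini's theorem, for a.e. $\xi$ there is an admissible $(\rho,\delta)$ at which the hypothesis of Lemma 6 holds. As in Case 1, $T$ is negligible for $\mathcal G$.

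**Conclusion.** In both cases $\mathcal G'$ is semi-Markovian, satisfies Assumption 1, and has properties 1–3. It satisfies Assumption 2 because $\operatorname{rank}A'_1\le\dim L=r$ almost everywhere.

Finally, take a sound rule. The set of distributions on which it gives the wrong answer for $\mathcal G$ is negligible for $\mathcal G$. The right answer for $\mathcal G$ is wrong for $\mathcal G'$, so the set on which it gives that answer is negligible for $\mathcal G'$, and hence for $\mathcal G$. The rule therefore abstains on $\mathcal G$ for almost every $\theta$. ∎
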